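\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\textbf{A Short Proof of the Heavily Loaded $d$-Choice Bound,\\ with Consequences for Multidimensional Balanced Allocation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of $m$ balls goes to the least loaded of $d\ge2$ bins sampled from $n$, the fullest bin exceeds the average by at most $\log_d\ln n+O(1)$ with high probability, however large $m$ is. This theorem is due to Berenbrink, Czumaj, Steger and V\"ocking. Narang, Dutta and Bhattacherjee proposed a potential function proof of an $O(\log\log n)$ bound, and stated their main theorem for balls that are $0$-$1$ vectors with $f$ ones among $D$ dimensions.

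We prove the scalar theorem by a single induction on the number of balls, with no layered induction, coupling, majorization or drift theorem. For $n\ge(8d)^4$ and every $m$, the expected gap is at most $\log_d\ln n+13$, and for every integer $r\ge0$ the gap reaches $\log_d\ln n+12+r$ with probability at most $n^{-r/2}$.

For vector balls allocated by total load, this gives the $O(\log\log n)$ bound on the multidimensional gap when $m=O(n)$, and for all $m$ when $f=D$. We show that the further claims of Narang et al.\ for $m\gg n$ and $f<D$ are false as stated. For uniformly random vectors, with ties broken independently of the vectors, we prove a corrected bound on the expected gap, and we prove their tail bound once the average load per dimension is at least a suitable power of $\ln(nD)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic model of randomized load balancing places $m$ balls, one after another, into $n$ initially empty bins. Its quality is measured by the \emph{gap}, the amount by which the largest load exceeds the average. If every ball picks one random bin, the gap grows without bound in $m$. In the \emph{$d$-choice} process every ball samples $d\ge2$ bins independently and uniformly, and joins a least loaded one. Azar et al.~\cite{abku} showed that for $m=n$ the gap is then $\log_d\ln n+O(1)$ with high probability (w.h.p.). Berenbrink et al.~\cite{bcsv} removed the restriction on $m$. We state their theorem with the constants that our proof gives.

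\begin{theorem}[cf.~\cite{bcsv}]\label{thm:bcsv}
Let $d\ge2$ and $n\ge(8d)^4$, and allocate any number $m$ of balls by the $d$-choice process. With probability at least $1-1/n$, for all integers $r\ge0$, at most $n\exp(-d^r)$ bins hold $m/n+r+16$ or more balls.
\end{theorem}

Sometimes a ball consumes several resources. A document in a distributed search index, for instance, adds work to its server for each word it contains~\cite{bm}. Narang, Dutta and Bhattacherjee~\cite{ndb} study the $d$-choice process for such \emph{multidimensional} balls. This paper concerns their main result, the ``Fixed $f$ Case'' theorem of \cite[Section~3.2]{ndb}.

\subsection{Probability Distribution for Bin Selection}\label{subsec:prob}

In the model of~\cite{ndb}, a ball is a vector in $\{0,1\}^D$ with exactly $f\ge1$ ones. It joins the sampled bin whose load, summed over all dimensions, is least. A bin with $L_i$ balls has sum load $fL_i$, so the ball counts follow the scalar $d$-choice process. We use only one property of the selection rule, and it holds however ties are broken: if $N$ bins hold at least $k$ balls, the next ball joins one of them with probability $(N/n)^d$.

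After $m$ balls, let $x_i^a$ be the load of bin $i$ in dimension $a$ minus the average of that dimension over the bins. Put
\[
G=\max_i L_i-\frac mn,\qquad \Gap=\max_{i,a}x_i^a,\qquad p=\frac fD,\qquad \mu=\frac{mf}{nD}.
\]
By the \emph{uniform model} we mean that the vectors are independent and uniform among those of weight $f$, and that ties are broken without reference to the vectors.

\subsection{Summary of Key Results \& Techniques}\label{subsec:key}

For uniformly random vectors and all $m$, the main theorem of~\cite{ndb} asserts that
\begin{align}
\EE[\Gap]&=O(\log\log n),\label{eq:claim1}\\
\Pr\big[\Gap>\mu^{1/2+\zeta}\cdot O(\log\log n)\big]&\le D/(mf),\label{eq:claim2}
\end{align}
where $\zeta>0$. Its headline consequence is that $\Gap=O(\log\log n)$ w.h.p.\ when $m=O(n)$. The potential function analysis behind these assertions aims at one estimate, namely $G=O(\log\log n)$ for all $m$.

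Our main contribution is a short, self-contained proof of that estimate, with leading term $\log_d\ln n$, a constant additive term and polynomially small tails (Theorem~\ref{thm:gap}). The multidimensional bound for $m=O(n)$ follows at once. However, \eqref{eq:claim1} and \eqref{eq:claim2} cannot be proved for all parameters, because both are false (Theorem~\ref{thm:lower}). Table~\ref{tab} shows what we prove in each case.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Quantity} & \textbf{Stated in~\cite{ndb}} & \textbf{Proved here}\\
\hline
$G$, all $m$ (equals $\Gap$ if $f=D$) & $O(\log\log n)$ & $\log_d\ln n+O(1)$, expected and w.h.p.\\
\hline
$\Gap$, $m=O(n)$ & $O(\log\log n)$ & $\log_d\ln n+O(1)$, expected and w.h.p.\\
\hline
$\EE[\Gap]$, all $m$ & \eqref{eq:claim1} & $O\big(\sqrt{(1-p)\mu\ln(nD)}+\ln(nD)\big)$;\\
 & & at least $\frac16\sqrt{(1-p)\mu}$ if $(1-p)\mu\ge2$\\
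\hline
Tail of $\Gap$ & \eqref{eq:claim2} & true if $\zeta\le\frac12$ and $\mu^{2\zeta}\ge\ln(nD)$;\\
 & & false in general, for every $\zeta$\\
\hline
\end{tabular}
\caption{Bounds for $n\ge(8d)^4$. The last two rows refer to the uniform model.}\label{tab}
\end{table}

The proof exponentiates the \emph{total} number $Y_k$ of balls above height $k$, whereas the usual potentials exponentiate the load of each bin. The number of bins with at least $k$ balls is $N_k=Y_{k-1}-Y_k$, so $2^{Y_k}2^{N_k}=2^{Y_{k-1}}$. If we bound $(N_k/n)^d$ by an affine function of $2^{N_k}$, the numbers $\EE[2^{Y_k}]$ therefore satisfy a closed \emph{linear} recursive inequality. We then write down an explicit upper solution that moves with the average load. The induction starts from the identity $Y_0(t)=t$. Thus no preliminary bound on the gap is needed, underloaded bins need no separate treatment, and there are no failure events to accumulate over time.

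\section{Related Work}\label{sec:related}

Azar et al.~\cite{abku} introduced layered induction. The count of balls above a given height, and the recursion $u\mapsto u^d$ for the fraction of bins that reach it, come from their work. Mitzenmacher~\cite{mm} describes the same fractions by differential equations, and our recursion can be seen as a version of those equations for exponential moments. Exponential moments themselves are the classical Chernoff device. Linearizing by exponentiation, and comparing with a travelling upper solution, are standard in the theory of differential equations.

Berenbrink et al.~\cite{bcsv} reduce arbitrary $m$ to polynomial $m$ by bounding a mixing time. They handle polynomial $m$ by an induction with several invariants and some computer-aided calculation. Their invariants decay exponentially below the average and doubly exponentially above it, and our comparison sequence has that shape too.

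Peres, Talwar and Wieder~\cite{ptw} prove that $\EE\sum_i\exp(c|L_i-m/n|)=O(n)$ for a constant $c>0$, which gives a logarithmic gap. The analysis in~\cite{ndb} is modelled on theirs. The closest work to ours, and the simplest earlier proof of a doubly logarithmic bound that we know, is by Talwar and Wieder~\cite{tw}. They combine the theorem of~\cite{ptw} with two applications of layered induction and a majorization argument, and obtain expected gap $\log_d\log n+O(\log\log\log n)$ with weaker tails than~\cite{bcsv}. They remark that recovering the full theorem seems to need another technique. The proof below uses none of those three ingredients and recovers the full theorem.

Los and Sauerwald sharpen the drift inequality of~\cite{ptw} in~\cite{ls-drift}. In~\cite{ls-noise} they obtain an $O(\log\log n)$ gap w.h.p.\ by layered induction over super-exponential potentials. That analysis is much longer than ours, but it also tolerates noisy comparisons.

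The multidimensional model is due to Broder and Mitzenmacher~\cite{bm}. Their rule looks at the populated dimensions of the arriving ball. It differs from the sum load rule, so our lower bounds do not apply to it.

\section{Symmetric $d$-choice Process}

Throughout, $d\ge2$ and $n\ge(8d)^4$. We write $q=(8d)^d/n^{d-1}$. Then $q\le n^{1-3d/4}\le n^{-1/2}$ and $4dq\le1$.

\subsection{Markov Chain Specification}

Let $L_i(t)$ be the number of balls in bin $i$ after $t$ balls. For integers $k\ge0$ define
\[
Y_k(t)=\sum_{i=1}^n\max\{L_i(t)-k,\,0\},\qquad N_k(t)=\#\{i:L_i(t)\ge k\},\qquad \Phi_k(t)=\EE\big[2^{Y_k(t)}\big].
\]
Thus $Y_k(0)=0$, $Y_0(t)=t$, and $Y_k+N_k=Y_{k-1}$ for $k\ge1$. The next ball raises $Y_k$ by one if all its $d$ samples hold at least $k$ balls, and otherwise leaves $Y_k$ unchanged. Hence
\begin{equation}\label{eq:step}
\Phi_k(t+1)=\EE\Big[2^{Y_k(t)}\big(1+(N_k(t)/n)^d\big)\Big].
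\end{equation}

\subsection{Upper Bound on Gap for Unweighted Case}

We first linearize the right side of \eqref{eq:step}. For $0<u\le1$ let
\[
F(u)=\begin{cases}\log_2(1+u^d)&\text{if }u\ge 2d/n,\\ qu&\text{if }u<2d/n.\end{cases}
\]

\begin{lemma}\label{lem:linear}
For every $u\in(0,1]$ there are $\alpha,\beta\ge0$ with $\alpha+\beta\le2^{F(u)}$ such that
\[
1+(N/n)^d\le\alpha+\beta\,2^{N-nu}\qquad\text{for all }N\ge0.
\]
\end{lemma}

\begin{proof}
Put $h=nu$. If $h\ge2d$, then $\rho=d/(h\ln2)$ lies in $(0,1)$. The inequalities $x\le e^{x-1}$ and $z^\rho\le1-\rho+\rho z$ give
\[
(N/h)^d\le e^{d(N-h)/h}=\big(2^{N-h}\big)^\rho\le1-\rho+\rho\,2^{N-h}.
\]
Multiply by $u^d$, and take $\alpha=1+(1-\rho)u^d$ and $\beta=\rho u^d$.

If $h<2d$, put $\kappa=(2d/n)^d\le1$. The exponential series gives $2^N-1\ge(N\ln2)^d/d!\ge(N/(2d))^d$, so $(N/n)^d\le\kappa(2^N-1)$. Take $\alpha=1-\kappa$ and $\beta=\kappa2^h$. By convexity $2^h-1\le4^dh/(2d)$, and hence $\alpha+\beta\le1+qu/(2d)\le2^{qu}$.
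\end{proof}

Next we choose the points at which to apply the lemma. Let $J$ be the least integer $j\ge0$ with $\frac23(\frac34)^{d^j}<2d/n$. Since $(3/4)^{4\ln n}<1/n$, we have $J<\log_d\ln n+3$. For integers $j$ define
\[
u_j=\begin{cases}
1-\frac12\left(\frac{14}{13}\right)^{j}&\text{if }j\le0,\\[3pt]
\frac23\left(\frac34\right)^{d^j}&\text{if }0\le j\le J,\\[3pt]
u_J\,q^{\,j-J}&\text{if }j\ge J.
\end{cases}
\]
The formulas agree where they overlap, with $u_0=\frac12$. The sequence is decreasing, and $\sum_{j<0}(1-u_j)=\frac{13}2$.

\begin{lemma}\label{lem:profile}
$F(u_j)\le u_{j+1}$ for every integer $j$.
\end{lemma}

\begin{proof}
For $j<0$ put $v=1-u_j\le\frac12$, so that $1-u_j^d\ge1-u_j^2\ge\frac32v$. The concave function $\log_2(1+x)$ lies below its tangent at $x=1$, and $3/(4\ln2)>1.08>\frac{14}{13}$. Therefore
\[
F(u_j)\le1-\frac{1-u_j^d}{2\ln2}\le1-\frac{14}{13}\,v=u_{j+1}.
\]
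For $0\le j<J$ we have $F(u_j)\le\frac32u_j^d\le\frac23(\frac34)^{d^{j+1}}=u_{j+1}$. For $j\ge J$ we have $F(u_j)=qu_j=u_{j+1}$.
\end{proof}

We can now bound the potentials at all times, in terms of the positive decreasing function
\[
B(y)=n\int_y^\infty u_{\lfloor x\rfloor}\,dx .
\]

\begin{theorem}\label{thm:potential}
For all integers $k,t\ge0$ we have $\Phi_k(t)\le2^{B(k-7-t/n)}$.
\end{theorem}

\begin{proof}
For $t=0$ the left side is $1$. For $k=0$ it is $2^t$, and integrating only up to $0$ gives
\[
B(-7-t/n)\ge7n+t-n\sum_{j<0}(1-u_j)\ge t .
\]
Now assume the bound at time $t$ for all levels, and let $k\ge1$. Put $y=k-7-t/n$ and $j=\lfloor y-1/n\rfloor$. Since $y$ is a multiple of $1/n$, the interval $[y-1/n,y)$ lies in $[j,j+1)$. Also $y-1\ge j-1$. Hence
\[
B(y-1/n)=B(y)+u_j,\qquad B(y-1)\le B(y)+nu_{j-1}.
\]
Apply Lemma~\ref{lem:linear} with $u=u_{j-1}$ inside \eqref{eq:step}. Using in turn $Y_k+N_k=Y_{k-1}$, the induction hypothesis and Lemma~\ref{lem:profile}, we obtain
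\[
\Phi_k(t+1)\le\alpha\,\Phi_k(t)+\beta\,2^{-nu_{j-1}}\Phi_{k-1}(t)\le(\alpha+\beta)\,2^{B(y)}\le2^{B(y)+u_j}=2^{B(y-1/n)}.\qedhere
\]
\end{proof}

\begin{theorem}[Scalar Case]\label{thm:gap}
Let $d\ge2$ and $n\ge(8d)^4$. For every $m$, every tie-breaking rule and every integer $r\ge0$,
\[
\EE[G]\le\log_d\ln n+13,\qquad \Pr[\,G\ge\log_d\ln n+12+r\,]\le q^r\le n^{-r/2}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil m/n\rceil+J+8+r$. By Jensen's inequality and Theorem~\ref{thm:potential},
\[
\EE[Y_k(m)]\le B(J+1+r)=\frac{nu_J\,q^{r+1}}{1-q}\le4d\,q^{r+1}\le q^r .
\]
No bin holds more than $k+Y_k(m)$ balls, so $G<\log_d\ln n+12+r+Y_k(m)$. Taking expectations with $r=0$ gives the first bound. The second follows from $\Pr[Y_k(m)\ge1]\le\EE[Y_k(m)]$.
\end{proof}

This completes the proof of the heavily loaded gap bound. The bound on the whole load distribution comes from the same estimate.

\begin{proof}[Proof of Theorem~\ref{thm:bcsv}]
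For $j\ge0$ we have $u_{j+1}\le\frac34u_j$. Together with $B(J)\le4d$, this gives $B(j)\le3n(3/4)^{d^j}+4d$.

Suppose $d^r\le\frac12\ln n$, which holds for at most $\ln n$ values of $r$. Put $T=n\exp(-d^r)\ge\sqrt n$ and $k=\lceil m/n\rceil+r+11$. At most $Y_k(m)$ bins hold $m/n+r+16$ or more balls. Since $B(r+4)\le3n\exp(-4d^r)+4d\le T/2$, Theorem~\ref{thm:potential} and Markov's inequality give $\Pr[Y_k(m)>T]\le2^{-\sqrt n/2}$.

Every other $r$ satisfies $r+16>\log_d\ln n+15$. By Theorem~\ref{thm:gap}, no bin is that far above the average, except with probability $n^{-3/2}$. Finally, $2^{-\sqrt n/2}\ln n+n^{-3/2}\le1/n$.
\end{proof}

We turn to the individual dimensions. Part (a) below needs nothing further. Parts (b) and (c) use Bernstein's inequality \cite[Chapter~2]{blm}: if $S$ is a sum of independent centred variables, each of absolute value at most $1$, and $\mathrm{Var}(S)\le V$, then $\Pr[S>\sqrt{2V\lambda}+2\lambda/3]\le e^{-\lambda}$ for all $\lambda>0$.

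\begin{theorem}[Fixed $f$ Case]\label{thm:fixed}
Let $d\ge2$ and $n\ge(8d)^4$, and let every ball have exactly $f$ populated dimensions.
\begin{itemize}
\item[(a)] If $m\le Cn$, then for arbitrary vectors, any tie-breaking rule and every integer $r\ge0$,
\[
\EE[\Gap]\le\log_d\ln n+13+C,\qquad\Pr[\,\Gap\ge\log_d\ln n+12+C+r\,]\le n^{-r/2}.
\]
If $f=D$, both bounds hold for all $m$, with $C=0$.
\item[(b)] In the uniform model, for all $m$,
\[
\EE[\Gap]\le2p(\log_d\ln n+13)+\sqrt{2(1-p)\mu\ln(enD)}+2\ln(enD).
\]
\item[(c)] In the uniform model, if $0<\zeta\le\frac12$ and $\mu^{2\zeta}\ge\ln(nD)$, then
\[
\Pr[\,\Gap>C_\zeta\,\mu^{1/2+\zeta}\,]\le D/(mf),
\]
where $C_\zeta$ depends only on $\zeta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $x_i^a\le L_i\le G+m/n$, and $\Gap=G$ if $f=D$. Apply Theorem~\ref{thm:gap}.

(b) In the uniform model the assignment of balls to bins is independent of the vectors. Condition on this assignment, and fix $i$ and $a$. Let $\xi_\tau$ be coordinate $a$ of ball $\tau$; these are independent Bernoulli($p$) variables. Let $w_\tau=1-1/n$ if ball $\tau$ is in bin $i$, and $w_\tau=-1/n$ otherwise. Then
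\begin{equation}\label{eq:split}
x_i^a=p\Big(L_i-\frac mn\Big)+S,\qquad S=\sum_{\tau=1}^m(\xi_\tau-p)w_\tau,\qquad
\mathrm{Var}(S)=p(1-p)\Big(L_i\Big(1-\frac2n\Big)+\frac m{n^2}\Big).
\end{equation}
The variance is at most $V=(1-p)\mu+pG$, and $\sqrt{2V\lambda}\le\sqrt{2(1-p)\mu\lambda}+pG+\lambda/2$. Bernstein's inequality and a union bound over $i$ and $a$ give
\begin{equation}\label{eq:tail}
\Pr[\,\Gap>2pG+\varphi(\lambda)\,]\le nD\,e^{-\lambda},\qquad\text{where }\varphi(\lambda)=\sqrt{2(1-p)\mu\lambda}+2\lambda .
\end{equation}
So $\Gap-2pG$ is stochastically dominated by $\varphi(\ln(nD)+Z)$, where $Z$ is exponential with mean $1$. As $\varphi$ is concave, $\EE[\Gap]\le2p\,\EE[G]+\varphi(\ln(enD))$. Now apply Theorem~\ref{thm:gap}.

(c) Here $\mu\ge1$. Take $\lambda=\ln(2n^2D\mu)$, so that $2\ln n\le\lambda\le(3+\frac1{2\zeta})\mu^{2\zeta}$. The right side of \eqref{eq:tail} equals $1/(2n\mu)$. Theorem~\ref{thm:gap} with $r=\lceil\lambda\rceil$ gives $\Pr[G>3\lambda]\le e^{-\lambda}\le1/(2n\mu)$. Hence, except with probability $1/(n\mu)=D/(mf)$,
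\[
\Gap\le8\lambda+\sqrt{2\mu\lambda}\le C_\zeta\,\mu^{1/2+\zeta},
\]
where the last step uses $2\zeta\le\frac12+\zeta$.
\end{proof}

\subsection{Lower Bound for Unweighted Case}

By \eqref{eq:split}, given the assignment, every $x_i^a$ has mean at most $pG$. The largest of these means therefore has expectation $O(\log\log n)$ for all $m$. But $\Gap$ takes the maximum before averaging over the vectors, and the sum load rule does not control the fluctuation $S$. The last step of the argument in~\cite{ndb} does not distinguish between these two quantities. The next theorem shows that they differ.

\begin{theorem}\label{thm:lower}
Consider the uniform model.
\begin{itemize}
\item[(a)] If $(1-p)\mu\ge2$, then $\EE[\Gap]\ge\frac16\sqrt{(1-p)\mu}$. In particular, for fixed $n$ and $f<D$, the expected gap is unbounded in $m$, contrary to \eqref{eq:claim1}.
\item[(b)] Fix $d$, and let $f=1$, $D=\lceil\ln n\rceil$ and $m=nD$. Then $\Gap\ge\frac{\ln n}{2\ln D}-3$ with probability tending to $1$ as $n\to\infty$. Since $\mu=1$ and $D/(mf)=1/n$, this contradicts \eqref{eq:claim2} for every $\zeta$.
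\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition on the assignment, and apply \eqref{eq:split} to a fullest bin $i$ and to $a=1$. Since $L_i\ge m/n$, we have $x_i^1\ge S$ and $\sigma^2:=\mathrm{Var}(S)\ge(1-p)\mu/2\ge1$. The summands of $S$ are independent, centred and bounded by $1$, so $\EE[S^4]\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\EE|S|\ge\sigma^3/\sqrt{\EE[S^4]}\ge\sigma/2$. As $\Gap\ge0$, the conditional mean of $\Gap$ is at least
\[
\EE[\max\{S,0\}]=\tfrac12\,\EE|S|\ge\sigma/4\ge\tfrac16\sqrt{(1-p)\mu}.
\]

(b) Let $N$ bins hold at least $D$ balls. Counting balls gives $nD\le N(D+G)+(n-N)(D-1)$, so $N\ge n/(G+1)$. By Theorem~\ref{thm:gap}, $N\ge n/\ln n$ with probability $1-o(1)$.

Let $\ell=\lfloor\ln n/(2\ln D)\rfloor\le D$. Given the assignment, each of these $N$ bins has its first $\ell$ balls all in dimension $1$ with probability $D^{-\ell}\ge n^{-1/2}$, independently of the other bins. Thus some bin has load at least $\ell$ in dimension $1$, with probability $1-o(1)$. The total load in dimension $1$ is binomial with mean $n$. By Chebyshev's inequality its average over the bins is at most $2$, except with probability $1/n$. So $\Gap\ge\ell-2$ with probability $1-o(1)$.
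\end{proof}

\section{Conclusions \& Future Work}

For $n\ge(8d)^4$, the heavily loaded $d$-choice theorem follows from one elementary inequality, one explicit sequence and an induction on the number of balls. It yields the multidimensional $O(\log\log n)$ bound of~\cite{ndb} when $m=O(n)$ or $f=D$. In the uniform model with $f<D$ and $n$ fixed, the expected multidimensional gap instead grows like $\sqrt m$.

We have not treated the weighted, parallel and $(1+\beta)$-choice processes that also appear in~\cite{ndb}. It would be interesting to know whether the potential $\EE[2^{Y_k}]$ shortens their analysis as well. Weighted balls need a new idea, since the identity $Y_k+N_k=Y_{k-1}$ and the recursion \eqref{eq:step} rely on unit steps.

\end{document}
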